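\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true, allcolors=teal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\View}{\mathsf{View}}

\title{Can Independence Always Be Exploited? \\ Hardness of Learning Bayesian Networks with Two Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
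\maketitle

\begin{abstract}
Product distributions can be learned from polynomially many samples, but Lin \cite{Lin22} showed that Empirical Risk Minimization (ERM) does not achieve this: the learner has to be tailored to the independence in the data. We ask whether an efficient tailored learner exists when the independence structure is unknown. Consider distributions on $\{0,1\}^n$ in which, in some unknown order, each coordinate is either an independent fair coin or a function of at most two earlier coordinates. These are fully observed Bayesian networks of in-degree two, and $O(n\log n/\eps)$ samples suffice to learn them. Assuming the subexponential security of Learning with Errors and of indistinguishability obfuscation, we prove that they cannot be learned in time $2^{n^\gamma}$, for some $\gamma>0$. The learner can neither generate new samples, nor estimate the risks of all efficiently computable hypotheses, nor approximate probabilities. Its output need not be a Bayesian network, and it may be given the undirected graph, which has maximum degree three. Since networks of in-degree one are learnable in polynomial time, two parents is the exact threshold.
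\end{abstract}

\section{Introduction}
Independence can lower the cost of learning exponentially. An arbitrary distribution on $\{0,1\}^n$ takes about $2^n$ samples to learn, whereas a product distribution takes about $n$ \cite{GHTZ21}. Lin \cite{Lin22} showed that this saving is not automatic. The empirical distribution, on which Empirical Risk Minimization (ERM) is based, needs exponentially many samples even when the data are uniform. The saving comes from an algorithm that knows which coordinates are independent and recombines them into points it has never seen. This paper studies what happens when the algorithm has to discover the independence by itself.

\paragraph{Examples of unknown independence structure}
Suppose that some columns of a data set are independent measurements, that each remaining column was computed from two other columns, and that nobody recorded which columns are which. More generally, each column may be a random function of a few others, called its parents. This is a \emph{Bayesian network}, the standard model of conditional independence. It is used, for instance, in place of independent item values in auction design \cite{BCD20}. Networks without parents are the product distributions. Networks with at most one parent per coordinate are learned in polynomial time by the Chow--Liu algorithm \cite{CL68,DP21,BGPV21}. For any constant number of parents, polynomially many samples suffice \cite{BCD20}, but the known general algorithms take exponential time.

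\paragraph{Contribution of this paper}
Finding the best network is NP-hard in several senses (Section~\ref{sec:earlier}). This does not show that learning is hard, because the learner is free to describe the distribution in some other way. The basic question is therefore the following.
\begin{center}
\emph{Given samples from a fully observed Bayesian network with few parents per coordinate,\\ can an efficient algorithm learn the distribution, in a representation of its choice?}
\end{center}

We show in Section~\ref{sec:main} that, under two widely used cryptographic assumptions, the answer is no, already for binary coordinates with two parents. Any sampler produced in time $2^{n^\gamma}$ is at total variation distance $1-2^{-n^\gamma}$ or more from the truth. So on these networks every efficient learner fails in the way that ERM fails on product distributions. To our knowledge, this is the first hardness result for fully observed networks of bounded in-degree that does not require the learner to output a network.

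\section{Distribution Learning}
The learner receives i.i.d.\ samples $S=(s_1,\dots,s_m)$ from a distribution $D$ on $\{0,1\}^n$. It seeks a distribution $E$ with small
\begin{equation}\label{eq:tv}
\dTV(E,D)=1-\sum_x\min\{E(x),D(x)\}=\max_{h:\{0,1\}^n\to\{0,1\}}\big|\E_{E}\,h-\E_{D}\,h\big|.
\end{equation}
When running time matters, one has to say what can be done with the learned distribution. Kearns et al.\ \cite{KMR94} ask for a circuit that either draws samples from $E$ or evaluates $E(x)$. The last expression in \eqref{eq:tv} suggests a third task, the one relevant to generalization: estimate the risk $\E_D\,h$ of a hypothesis $h$ given as a circuit. As in uniform convergence, $h$ may depend on $S$. We treat all three tasks.

A Bayesian network is a directed acyclic graph on the coordinates, with a conditional distribution for each coordinate given its parents. Its \emph{skeleton} is the underlying undirected graph. We call it a \emph{coin-and-gate network} if every coordinate is one of the following:
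\begin{itemize}
\item a \emph{coin}, that is, a uniform bit with no parents;
\item a \emph{gate}, that is, an arbitrary Boolean function of at most two parents (it may ignore a parent).
\end{itemize}
A network with $k$ coins is uniform on a set of $2^k$ points, and it can be sampled in linear time.

\subsection{Polynomial sample complexity}\label{sec:easy}
The empirical distribution is at distance at least $1-m2^{-k}$ from a network with $k$ coins. A standard Occam argument does much better.

\begin{fact}\label{fact:occam}
With $m=O\big((n\log n+\log\frac1\delta)/\eps\big)$ samples, a coin-and-gate network can be learned to distance $\eps$ with probability $1-\delta$. If the set of coins is given, this takes polynomial time.
\end{fact}
\begin{proof}
There are $2^{O(n\log n)}$ networks. Hence, with probability $1-\delta$, every network whose support contains $S$ has a support of $D$-measure at least $1-\eps$. If such a network $E$ has no more coins than $D$, then $E(x)\ge D(x)$ on its support, so $\dTV(E,D)\le\eps$. Exhaustive search finds such an $E$. If the coins are given, start from them and repeatedly add a coordinate that, on $S$, is a function of at most two coordinates already added. The first missing coordinate in the true order always qualifies.
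\end{proof}

The only difficulty, then, is to tell which coordinates are the independent ones.

\subsection{Earlier hardness results}\label{sec:earlier}
It is NP-hard to find the network of best score \cite{Chi96}, the best polytree \cite{Das99}, or a network with few parameters that represents a given distribution \cite{CHM04,BCGM25}. These results restrict the output of the learner. Hardness without such a restriction is known when some variables are hidden: for the outputs of circuits \cite{KMR94}, and for hidden Markov models and phylogenies \cite{MR05}. In our problem every wire of the circuit is observed.

Digital signatures make generation hard \cite{Nao96}, and Risteski and Vuong \cite{RV26} prove cryptographic hardness of learning to sample from Ising models. An undirected model can express that a signature is valid without saying how to produce one. A Bayesian network is itself a sampling algorithm. It has to compute the signature in full view of the learner and still keep its secret.

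\subsection{Cryptographic assumptions}
Write $X\approx_\kappa Y$ if no circuit of size $2^\kappa$ distinguishes $X$ from $Y$ with advantage more than $2^{-\kappa}$. We state the usual subexponential assumptions after a polynomial rescaling of the security parameter.

\begin{assumption}[Learning with Errors (LWE) \cite{Reg05}, with short secrets \cite{ACPS09}]\label{as:lwe}
There are a polynomial $\nu=\nu(\kappa)\ge\kappa$ and a polynomial-time samplable distribution $\chi$ on $\{-\nu,\dots,\nu\}$ with the following property. Let $q=2^\kappa$. For every polynomial $N=N(\kappa)$ and all large $\kappa$,
\[(P,\;P\sigma+e)\approx_\kappa(P,\;u),\]
where $P\in\Z_q^{N\times\nu}$ and $u\in\Z_q^N$ are uniform, $\sigma\sim\chi^\nu$ and $e\sim\chi^N$.
\end{assumption}

\begin{assumption}[Indistinguishability obfuscation \cite{BGI01}]\label{as:io}
There is a randomized polynomial-time algorithm $\Obf$ that maps each circuit to an equivalent circuit. For all large $\kappa$, and all equivalent circuits $C,C'$ with $|C|=|C'|\ge\kappa$, it satisfies $\Obf(C)\approx_\kappa\Obf(C')$.
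\end{assumption}

Jain, Lin and Sahai \cite{JLS21} construct indistinguishability obfuscation from subexponential forms of well-studied assumptions. Assumption~\ref{as:lwe} gives subexponentially secure one-way functions. Hence, at any large security level $\kappa$, we also have the following two polynomial-time tools.
\begin{itemize}
\item A pseudorandom generator $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ whose output is $\approx_\kappa$ uniform \cite{HILL99}.
\item A puncturable pseudorandom function $F_K$, for any polynomial input and output lengths \cite{GGM86,BW13,SW14}. As an oracle, $F_K$ is $\approx_\kappa$ a random function. For each fixed input $a$ one can compute a punctured key $K\{a\}$ that evaluates $F_K$ everywhere except at $a$, and $(K\{a\},F_K(a))\approx_\kappa(K\{a\},\text{uniform})$.
\end{itemize}

\section{Hardness of Learning Networks with Two Parents}\label{sec:main}

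\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lwe} and~\ref{as:io} there is a constant $\gamma>0$ with the following property. For each part below there is a random coin-and-gate network $D$ on $\{0,1\}^n$, generated in polynomial time, whose skeleton has maximum degree three. Let a learner receive the skeleton and $m\le2^{n^\gamma}$ samples $S$ from $D$, and let it run in time $2^{O(n^\gamma)}$. Then, for all large $n$:
\begin{enumerate}
\item[(a)] \textbf{Sampling.} If the learner outputs a circuit that samples from a distribution $E$, then with probability at least $1-2^{-n^\gamma}$,
\[\dTV(E,D)\ge1-2^{-n^\gamma}.\]
\item[(b)] \textbf{Risk estimation.} There is a circuit $h:\{0,1\}^n\to\{0,1\}$, generated along with $D$ and $S$ in time $\poly(n,m)$, such that the learner, given $h$ as well, estimates $\E_D\,h$ to within $1/3$ with probability at most $\frac12+2^{-n^\gamma}$.
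\item[(c)] \textbf{Evaluation.} The learner estimates the common probability $D(x)$ of the points in the support to within a factor $2^{n^\gamma}$ with probability at most $\frac12+2^{-n^\gamma}$.
\end{enumerate}
\end{theorem}

The theorem applies to every class that contains these networks. In particular, it rules out polynomial and quasi-polynomial learners for Bayesian networks of any in-degree at least two, and for their mixtures. Part (c) also shows that the entropy cannot be estimated to within $n^\gamma$ bits.

\medskip\noindent\textbf{Remark 1.}
A lower bound on the number and accuracy of statistical queries could not give this result. Estimate all marginals on three coordinates to accuracy $\eps/(100n)$. Among the networks in which every gate is violated with estimated probability at most $\eps/(2n)$, one with the fewest coins is $\eps$-close to $D$, as in Fact~\ref{fact:occam}. So polynomially many queries determine $D$.

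\medskip\noindent\textbf{Remark 2.}
An \emph{unnormalized} description of $D$ is easy to learn: accept $x$ if each of its patterns on three coordinates occurs in $S$. (See \cite{AKN06} for factor graphs with positive tables.) The theorem says that such a description cannot be sampled from, normalized, or used to compute risks.

\medskip
We first explain the idea. The samples reveal all the gates, so no secret can be stored in them in the clear. Our secret is the \emph{direction} of the edges. Two strings $s_0$ and $s_1=s_0+\Delta$ have the same joint law whether $s_0$ or $s_1$ was drawn first.

Take a public system $Az=c$ of sparse integer equations, for which a small solution $z$ is hard to find. For each unknown $v$ and each possible value $b$, a sample contains a \emph{label} $s_{v,b}=x_v+b\Delta$. The network draws the labels $s_{v,z_v}$ as coins. From these alone it can compute the \emph{sums}
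\[t_j=\sum_vA_{jv}s_{v,z_v}=\sum_vA_{jv}x_v+c_j\Delta .\]
An obfuscated program checks the sums and releases $\Delta$, which is different for every sample. The network then fills in the other labels. It also computes each sum again in every other possible way, so that the sample carries no trace of $z$. A learner who does not know $z$ needs $\Delta$ to get the sums, and needs the sums to get $\Delta$.

This circle is also the obstacle to a proof, because we must show that $\Delta$ is hidden by a program that can output it. We use LWE to replace $Az=c$ by an indistinguishable system for which the sums are an \emph{encryption} of $\Delta$. The program can then decrypt its own input, and it no longer has to contain $\Delta$.

Several ingredients come from cryptography. Labels with a common offset are used in garbled circuits \cite{KS08}. Our program checks equivocal commitments in the style of Pedersen \cite{Ped91}, and explaining one transcript by several witnesses is the idea of non-erasure zero knowledge \cite{GOS06}. The encryption is Regev's \cite{Reg05}, used in the spirit of circular security \cite{BHHO08,ACPS09}. The puncturing arguments follow Sahai and Waters \cite{SW14}.

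\subsection{Construction of the networks}\label{sec:construction}
A \emph{register} is a string of bits. A \emph{rule} is a circuit that reads some registers and proposes a content for one other register. Several rules may have the same target. A \emph{schedule} fills the registers in some order, each one either with fair coins or by one rule that reads only earlier registers. The rules will be public and the schedule secret. The following lemma is proved in Appendix~\ref{app:wiring}.

\begin{lemma}\label{lem:wiring}
From a list of registers and rules one can compute in polynomial time a graph of maximum degree three, and a polynomial-time map $\Ext$ from register contents to assignments of bits to its vertices. The register contents appear at fixed coordinates of the image. For every schedule, the image under $\Ext$ of the resulting contents is a coin-and-gate network with this skeleton and with the same number of coins as the schedule.
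\end{lemma}

Let $\kappa$ be a large multiple of $4$, and put $q=2^\kappa$ and $R=2^{\kappa/4}$. Take $\nu$ and $\chi$ from Assumption~\ref{as:lwe}. All intervals below are intervals of integers. The next lemma, proved in Appendix~\ref{app:system}, supplies the equations.

\begin{lemma}\label{lem:system}
There are polynomials $V,J,B$ in $\kappa$ and two polynomial-time generators, $\Yes$ and $\No$. Each outputs an integer system $Az=c$ of $J$ equations in $V$ unknowns. The rows of $A$ have $\ell_1$-norm at most $3$, $c\in\{0,1\}^J$, and each single equation has a solution in $[0,B]^V$. Moreover:
\begin{enumerate}
\item $\Yes$ also outputs a solution $z\in[0,B]^V$ of the whole system.
\item $\No$ also outputs a circuit $\Dec$ with $\Dec(Ax+\delta c)=\delta$ for all $x\in[-2R,2R]^V$ and $\delta\in[-\nu,\nu]$.
\item Given only $(A,c)$, no circuit of size $2^{\kappa-1}$ distinguishes $\Yes$ from $\No$ with advantage more than $2^{1-\kappa}$.
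\end{enumerate}
\end{lemma}

\paragraph{Labels and sums}
Fix such a system, a dimension $d$, and an \emph{offset} $\Delta\in[-\nu,\nu]^d$ held in some register. We introduce label registers $s_{v,b}\in[0,R-1]^d$ for $v\in[1,V]$ and $b\in[0,B]$, and sum registers $t_j\in[-3R,3R]^d$ for $j\in[1,J]$. There are two kinds of rules.
\begin{itemize}
\item \emph{Shift rules:} $s_{v,b}\leftarrow s_{v,b'}+(b-b')\Delta \bmod R$, for all $v$ and all $b\ne b'$.
\item \emph{Sum rules:} $t_j\leftarrow\sum_vA_{jv}s_{v,b_v}$, for all $j$ and all ways to satisfy equation $j$ by giving its unknowns values $b_v\in[0,B]$.
\end{itemize}
Each equation has at most three unknowns, so there are polynomially many rules. We use two ways to fill these registers.
\begin{itemize}
\item \emph{From a solution $z$.} The labels $s_{v,z_v}$ are coins, the sums come from the rules with $b_v=z_v$, and the other labels are shifts of $s_{v,z_v}$. The sums are available before $\Delta$ is needed.
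\item \emph{From the offset.} The labels $s_{v,0}$ are coins, the other labels are shifts of them, and each sum comes from its first sum rule. No solution is needed.
\end{itemize}

\begin{lemma}\label{lem:labels}
Fix $\Delta$, fill the registers from the offset, and put $x_v=s_{v,0}$. Except with probability $2B\nu Vd/R$, the following hold over the integers for all $v,b,j$:
\begin{equation}\label{eq:labels}
s_{v,b}=x_v+b\Delta,\qquad t_j=\sum_vA_{jv}x_v+c_j\Delta .
\end{equation}
Filling from any solution can be coupled with this so that, except with the same probability, \eqref{eq:labels} holds and the two give the same contents.
\end{lemma}
\begin{proof}
In both procedures the vectors $x_v=s_{v,0}$ are independent and uniform, and $s_{v,b}\equiv x_v+b\Delta\pmod R$. Give both the same $x_v$. Except with the stated probability, all entries of all $x_v$ lie in $[B\nu,R-1-B\nu]$. Then no reduction modulo $R$ occurs, and every sum rule for equation $j$ returns $\sum_vA_{jv}(x_v+b_v\Delta)=\sum_vA_{jv}x_v+c_j\Delta$.
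\end{proof}

\paragraph{The program}
Set $d=2\nu$. Choose a uniform $P\in\Z_q^{\nu\times\nu}$ and define the additive map $L:\Z^d\to\Z_q^\nu$ by $L(\sigma,e)=P\sigma+e$. The following lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Except with probability $2^{-\kappa}$, the kernel of $L$ contains no nonzero vector of $[-10R,10R]^d$.
\end{lemma}

Every sample will have a \emph{session} $\mu\in\{0,1\}^\ell$, where $\ell\le\sqrt\kappa$. Let $\pi$ be a circuit of size at most $\kappa$ on $\ell$ input bits, called the \emph{payload}. Let $W=\poly(\kappa)$ be the bit length of a tuple
\[X=\big(\mu,(a_v)_{v\le V},(t_j)_{j\le J}\big),\qquad a_v\in\Z_q^\nu,\quad t_j\in[-3R,3R]^d .\]
We use $G$ and two independent puncturable functions $F_K,F_{K'}$, all at the higher level $\kappa'=W+\kappa+4$. The function $F_{K'}$ maps $\Z_q^\nu$ to $\{0,1\}^{\kappa'}$. Let $\Delta_\mu$ be the sample from $\chi^d$ drawn with random bits $F_K(\mu)$, and put $u_\mu=L(\Delta_\mu)$.

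The circuit $C[\pi]$ has two modes. Both return $\bot$ on inputs outside the stated ranges.
\begin{itemize}
\item $\Tag(\mu,b,s)$, for $b\in[0,B]$ and $s\in[0,R-1]^d$, computes $a=L(s)-b\,u_\mu$ and returns $(a,F_{K'}(a))$.
\item $\Open(X,(\tau_v)_{v\le V})$ checks that
\begin{align}
G(\tau_v)&=G(F_{K'}(a_v))&&\text{for all }v,\label{eq:check1}\\
L(t_j)&=\textstyle\sum_vA_{jv}a_v+c_ju_\mu&&\text{for all }j.\label{eq:check2}
\end{align}
If so, it returns $(\Delta_\mu,\pi(\mu))$. Otherwise it returns $\bot$.
\end{itemize}
We pad $C[\pi]$, and all its variants below, to a common size that is polynomial in $\kappa$ and at least $\kappa'$. Let $\widehat C=\Obf(C[\pi])$.

\paragraph{Completing a session}
Draw $(A,c,z)$ from $\Yes$. Besides the session, the labels and the sums, we use a register $(a_v,\tau_v)$ for each $v$ and an output register. The shift rules read their offset from the output register. To the shift and sum rules we add the following rules, implemented with $\widehat C$:
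\[(a_v,\tau_v)\leftarrow\Tag(\mu,b,s_{v,b})\ \text{ for all }v,b,\qquad\quad \text{output}\leftarrow\Open\big(X,(\tau_v)_v\big).\]
The list of rules is determined by $(A,c,\widehat C)$. To \emph{complete} a session $\mu$ means to run this schedule:
\begin{enumerate}
\item Fill the labels $s_{v,z_v}$ with coins, and compute the sums from them.
\item Set $(a_v,\tau_v)\leftarrow\Tag(\mu,z_v,s_{v,z_v})$ for each $v$.
\item Fill the output register by $\Open$.
\item Fill the remaining labels by shifting $s_{v,z_v}$.
\end{enumerate}
Here $L(t_j)=\sum_vA_{jv}(a_v+z_vu_\mu)=\sum_vA_{jv}a_v+c_ju_\mu$. So Step~3 always returns $(\Delta_\mu,\pi(\mu))$.

For given sessions $\mu_1,\dots,\mu_m$, let $\View(\pi)$ consist of $(A,c,\widehat C)$ and the register contents of independent completions of these sessions. The main lemma says that the view reveals nothing about the payload at any other session.

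\begin{lemma}\label{lem:hiding}
Let $\kappa$ be large and $m\le2^{\sqrt\kappa}$. Let the payloads $\pi_0,\pi_1$ have the same output length and agree on $\mu_1,\dots,\mu_m$. Then no circuit of size $2^{\sqrt\kappa}$ distinguishes $\View(\pi_0)$ from $\View(\pi_1)$ with advantage more than $2^{-\kappa/5}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:hiding}}
We transform $\View(\pi_0)$ in three steps, change the payload in a fourth, and then undo the first three. Every reduction below generates a view and runs the distinguisher. It therefore has size $2^{O(\sqrt\kappa)}\le2^{\kappa-1}$.

\paragraph{Step 1: remove the solution.}
Complete each session $\mu=\mu_i$ in a new way. Fill the labels and sums from the offset $\Delta_\mu$, set $(a_v,\tau_v)\leftarrow\Tag(\mu,0,s_{v,0})$ using $\widehat C$, and write $(\Delta_\mu,\pi_0(\mu))$ directly into the output register. When \eqref{eq:labels} holds, $L(s_{v,z_v})-z_vu_\mu=L(s_{v,0})$, so the tags agree with the old ones. By Lemma~\ref{lem:labels}, the view changes by at most $2mB\nu Vd/R=2^{-\kappa/4+o(\kappa)}$ in total variation.

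From now on the completions are computed from $(A,c,\widehat C)$ and the values $\Delta_{\mu_i},\pi_0(\mu_i)$ alone.

\paragraph{Step 2: change the system.}
Since $z$ is no longer used, we can draw $(A,c)$ from $\No$. By Lemma~\ref{lem:system} this costs $2^{1-\kappa}$. We write $\Dec(t)\in\Z^d$ for the result of applying $\Dec$ separately to each of the $d$ coordinates of $t=(t_j)_j$.

\paragraph{Step 3: make the program decrypt its input.}
Define $\Open'$ as follows. It checks \eqref{eq:check1} and \eqref{eq:check2}, computes $\Delta'=\Dec(t)$, and also checks that
\begin{equation}\label{eq:check3}
\Delta'\in[-\nu,\nu]^d\quad\text{and}\quad L(\Delta')=u_\mu .
\end{equation}
It returns $(\Delta',\pi(\mu))$ if all checks pass, and $\bot$ otherwise. Let $C'[\pi]$ be $C[\pi]$ with $\Open'$ in place of $\Open$. We claim that obfuscating $C'[\pi_0]$ instead of $C[\pi_0]$ costs at most $2^{1-\kappa}$.

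At a cost of $2^{-\kappa}$, fix an $L$ as in Lemma~\ref{lem:kernel}. Also fix $A,c,\Dec$ and $K$. Read $X$ as an integer. For $\theta\in[0,2^W]$, let $C_\theta$ be the circuit that uses $\Open'$ when $X<\theta$ and $\Open$ otherwise. The circuits $C_\theta$ and $C_{\theta+1}$ can differ only when $X=\theta$, and only if $\theta$ encodes a tuple $(\mu,(a_v),(t_j))$ within the stated ranges. Call $a\in\Z_q^\nu$ \emph{good} if $a=L(x)$ for some $x\in[-2R,2R]^d$. There are two cases.

\emph{Case 1: every $a_v$ in $\theta$ is good.} Write $a_v=L(x_v)$ with $x_v\in[-2R,2R]^d$. If \eqref{eq:check1} or \eqref{eq:check2} fails, both circuits return $\bot$. Otherwise, for each $j$, the vector
\[t_j-\sum_vA_{jv}x_v-c_j\Delta_\mu\]
lies in the kernel of $L$. Its entries are at most $3R+6R+\nu\le10R$ in absolute value, so it is zero. By Lemma~\ref{lem:system}, $\Dec(t)=\Delta_\mu$. Hence \eqref{eq:check3} holds and both circuits return the same value. Thus $C_\theta$ and $C_{\theta+1}$ are equivalent, and exchanging them costs $2^{-\kappa'}$.

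\emph{Case 2: some $a_v$ in $\theta$ is not good.} Call this value $a^*$. It does not depend on $K'$. The mode $\Tag$ evaluates $F_{K'}$ only at points $L(s-b\Delta_\mu)$, which are good because $R+B\nu\le2R$. So both circuits use $F_{K'}(a^*)$ only through $y^*=G(F_{K'}(a^*))$ in \eqref{eq:check1}. Make three changes to either circuit, each at a cost of $2^{-\kappa'}$:
\begin{itemize}
\item replace $K'$ by $K'\{a^*\}$ and the constant $y^*$, which gives an equivalent circuit;
\item replace $y^*$ by the image under $G$ of a uniform seed, by the security of puncturing;
\item replace $y^*$ by a uniform string of length $2\kappa'$, by the security of $G$.
\end{itemize}
Except with probability $2^{-\kappa'}$, the string $y^*$ is now outside the range of $G$. Then both circuits return $\bot$ whenever $X=\theta$, so they are equivalent. In total, exchanging $C_\theta$ and $C_{\theta+1}$ costs at most $8\cdot2^{-\kappa'}$.

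The circuits $C_0$ and $C_{2^W}$ are equivalent to $C[\pi_0]$ and $C'[\pi_0]$. The whole sequence costs at most $(8\cdot2^W+2)2^{-\kappa'}\le2^{-\kappa}$, which proves the claim.

\paragraph{Step 4: change the payload.}
Let $L$, the system and the keys be random again. The circuit $C'[\pi]$ uses $K$ only to compute the values $u_\mu$. For $\theta\in[0,2^\ell]$, let $C'_\theta$ be the version with payload $\pi_1$ on sessions $\mu<\theta$ and $\pi_0$ on the others. If $\pi_0(\theta)=\pi_1(\theta)$, then $C'_\theta$ and $C'_{\theta+1}$ are equivalent.

Otherwise $\theta\notin\{\mu_1,\dots,\mu_m\}$, so all the offsets $\Delta_{\mu_i}$ can be computed from $K\{\theta\}$. Make three changes to either circuit, each at a cost of at most $2^{-\kappa}$:
\begin{itemize}
\item replace $K$ by $K\{\theta\}$ and the constant $u^*=u_\theta$, which gives an equivalent circuit;
\item replace $u^*$ by $L(\Delta^*)$ for a fresh $\Delta^*\sim\chi^d$, by the security of puncturing;
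\item replace $u^*$ by a uniform element of $\Z_q^\nu$, by Assumption~\ref{as:lwe}.
\end{itemize}
The last change is possible because, after Step~3, nothing in the experiment uses $\Delta^*$ except through $u^*$. Now $u^*\in L([-\nu,\nu]^d)$ with probability at most $(2\nu+1)^{2\nu}/q^\nu\le2^{-\kappa}$. Outside this event, \eqref{eq:check3} fails on every input with session $\theta$, so the two circuits are equivalent. Each $\theta$ therefore costs at most $8\cdot2^{-\kappa}$, and passing from $C'[\pi_0]$ to $C'[\pi_1]$ costs at most $2^{\ell+4-\kappa}$.

\medskip
Since $\pi_0(\mu_i)=\pi_1(\mu_i)$ for all $i$, undoing Steps 3, 2 and 1 now leads to $\View(\pi_1)$. The total advantage is at most
\[2\big(2^{-\kappa/4+o(\kappa)}+2^{1-\kappa}+2^{1-\kappa}\big)+2^{\sqrt\kappa+4-\kappa}\le2^{-\kappa/5}. \qquad\qed\]

\subsection{Proof of Theorem~\ref{thm:main}}
Each network below has $\poly(\lambda)$ coordinates, where $\lambda$ is a multiple of $4$. Given $n$, take the largest $\lambda$ for which this bound is at most $n$, and pad with isolated constant gates. Choose $\gamma$ so that $n^\gamma\le\lambda^{1/3}$ for large $n$. Then $m\le2^{\lambda^{1/3}}$, and the learner is a circuit of size $2^{O(\lambda^{1/3})}$. By Lemma~\ref{lem:wiring}, its input can be computed from the rules and the register contents.

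\paragraph{Part (a).}
Let $\ell=\lambda$ and $\kappa=\lambda^2$, and let the payload $\pi_0$ be the constant $0$. The network $D$ fills the session with coins and completes it. Call $x\in\{0,1\}^n$ \emph{valid} if the $\Open$ mode of $\widehat C$, applied to the registers in $x$, does not return $\bot$ and reports payload $0$. Call $x$ \emph{new} if its session is not one of the sessions $\mu_1,\dots,\mu_m$ in $S$. Every point in the support of $D$ is valid, so
\begin{equation}\label{eq:new}
D(\text{valid and new})\ge1-m2^{-\lambda}.
\end{equation}

Condition on $\mu_1,\dots,\mu_m$, and fix any other session $\theta$. Let $\pi_1$ be the indicator of $\theta$. Consider the distinguisher that runs the learner, draws $x\sim E$, and accepts if $x$ is valid and has session $\theta$. On $\View(\pi_1)$ it never accepts, because there $\Open$ either returns $\bot$ at session $\theta$ or reports payload $1$. By Lemma~\ref{lem:hiding}, it accepts on $\View(\pi_0)$ with probability at most $2^{-\kappa/5}$. Summing over $\theta$, the expectation of $E(\text{valid and new})$ is at most $2^{\lambda-\kappa/5}$. By \eqref{eq:tv} and \eqref{eq:new},
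\[\E\big[1-\dTV(E,D)\big]\le m2^{-\lambda}+2^{\lambda-\kappa/5}\le2^{-\lambda/2}.\]
Markov's inequality gives $\dTV(E,D)\ge1-2^{-\lambda/4}$ with probability at least $1-2^{-\lambda/4}$.

\paragraph{Part (b).}
Use the same network, and again condition on the sessions in $S$. For $\theta\in[0,2^\lambda]$, let $h_\theta(x)=1$ if $x$ is valid, is new, and has session at least $\theta$, and let $h_\theta(x)=0$ otherwise. These circuits can be built from the view. Pad them to a common size that is $\poly(n,m)$ and at least $\kappa$. Let $h$ be $\Obf(h_0)$ or $\Obf(h_{2^\lambda})$, with equal probability. By \eqref{eq:new}, its risk is at least $1-m2^{-\lambda}$ in the first case. In the second case its risk is $0$. An estimate to within $1/3$ therefore identifies the case.

We compare $\Obf(h_\theta)$ with $\Obf(h_{\theta+1})$, each given together with the view. If $\theta$ is a session in $S$, the two circuits are equivalent. Otherwise, let $\pi_1$ be the indicator of $\theta$ and pass to $\View(\pi_1)$ by Lemma~\ref{lem:hiding}. There no point with session $\theta$ is valid, so the two circuits are equivalent. Exchange them by Assumption~\ref{as:io} and pass back. Summing over $\theta$, the learner's advantage in identifying the case is at most $2^\lambda(2\cdot2^{-\kappa/5}+2^{-\kappa})\le2^{-\lambda}$.

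\paragraph{Part (c).}
We build two indistinguishable networks with different numbers of coins. Let $r=\lceil\sqrt\lambda\rceil$. Take a second, \emph{inner} system $(A',c')$ from Lemma~\ref{lem:system}, at level $\lambda$ instead of $\kappa$. The inner registers are a string $\eta\in\{0,1\}^\lambda$, an offset $\zeta\in\{0,1\}^r$, and the labels and sums $t'$ of the inner system in dimension $r$. They come with their shift and sum rules. The session is $\mu=(\eta,t')$, and it is completed as in Section~\ref{sec:construction}, with a payload of $r$ bits. One more rule copies the payload from the output register into $\zeta$. Choose $\kappa=\poly(\lambda)$ so that $|\mu|\le\sqrt\kappa$ and both payloads below have size at most $\kappa$.
\begin{itemize}
\item In $D_{\rm low}$, the inner system comes from $\Yes$, with solution $z'$. The payload is an independent pseudorandom function $f$ at level $\lambda$. The schedule draws $\eta$ and the inner labels selected by $z'$, computes $t'$, and completes the session. It then copies $\zeta=f(\mu)$ from the output register and fills the other inner labels.
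\item In $D_{\rm high}$, the inner system comes from $\No$, with decoder $\Dec'$. The payload is $\Dec'(t')\bmod2$. The schedule draws $\eta$ and $\zeta$ as coins, fills the inner labels and sums from the offset $\zeta$, and completes the session.
\end{itemize}
The first network has $k$ coins, where $k$ depends only on $\lambda$. The second has $k+r$ coins. Let $D$ be one of the two, with equal probability. Since $r>2n^\gamma$, an estimate of $D(x)$ to within a factor $2^{n^\gamma}$ identifies which. It remains to bound the learner's advantage in telling them apart.

Call one draw of the inner registers as in $D_{\rm high}$ a \emph{trial}. A trial can be run with either kind of inner system. Say that it \emph{succeeds} if $f(\eta,t')=\zeta$. Put $Q=\lambda2^r$, so that $mQ=2^{O(\sqrt\lambda)}$. Let $\delta=\poly(\lambda)2^{-\lambda/4}$ be the error probability in Lemma~\ref{lem:labels} for the inner system. We move from $D_{\rm low}$ to $D_{\rm high}$ in four steps.

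\emph{First,} obtain the inner registers of each sample by running $Q$ trials and keeping the first one that succeeds, or the last one if none does. To bound the change, suppose that the trials filled the labels and sums from $z'$, with $\zeta$ still uniform. Then $(\eta,t')$ and the labels selected by $z'$ would be independent of $\zeta$. Whatever their values, a trial would succeed with probability $2^{-r}$, and a successful trial would have exactly the law of the inner registers of $D_{\rm low}$. By Lemma~\ref{lem:labels}, this step costs at most $m(Q\delta+e^{-\lambda})$. The probability that some sample has no successful trial obeys the same bound.

\emph{Second,} draw the inner system from $\No$. The experiment no longer uses $z'$ and has size $2^{O(\sqrt\lambda)}$, so this costs $2^{1-\lambda}$. The probability that some sample has no successful trial also changes by at most $2^{1-\lambda}$, since this event can be tested.

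\emph{Third,} change the payload from $f$ to $\Dec'(t')\bmod2$. By Lemmas~\ref{lem:system} and~\ref{lem:labels}, except with probability $mQ\delta$, every trial has $\Dec'(t')=\zeta$. Condition on the inner system and its decoder, on $f$, and on the inner registers. If every kept trial succeeds and decodes correctly, then the two payloads agree on all $m$ sessions, and Lemma~\ref{lem:hiding} applies. This step costs $2^{-\lambda/4+o(\lambda)}$.

\emph{Fourth,} $f$ is now used only as an oracle to decide which trials succeed. Replace it by a random function, at a cost of $2^{-\lambda}$. Except with probability $(mQ)^22^{-\lambda}$, all trials have distinct $\eta$. At this further cost we may let each trial succeed with probability $2^{-r}$, independently of everything else. The kept trial then has the law of a single trial, so the experiment is exactly that of $D_{\rm high}$.

The total advantage is $2^{-\lambda/4+o(\lambda)}\le2^{-n^\gamma}$. This completes the proof of Theorem~\ref{thm:main}. \qed

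\section{Conclusion and Future Directions}
Product distributions are learnable from few samples, provided that the algorithm is designed for them \cite{GHTZ21,Lin22}. When the independent coordinates are mixed with coordinates computed from them, few samples still suffice. Under our assumptions, however, no efficient algorithm can make use of those samples. The missing information is only the direction of the edges in a known graph of degree three.

Our networks rely on deterministic gates, which let a coordinate be explained in several ways. The proof does not cover networks whose conditional probabilities are all bounded away from zero, because the noise would reveal which rule was used. Whether such networks can be learned efficiently is the main question left open here. It would also be interesting to prove Theorem~\ref{thm:main} without obfuscation.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:wiring}}\label{app:wiring}
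By inserting copy gates, write each rule so that every gate has at most two incoming wires and at most three wires in total, counting wires to and from registers. Each input bit enters through its own copy gate. Each output bit leaves through its own copy gate, which feeds no other gate of the rule.

The graph contains a separate copy of the gates and internal wires of every rule. For each register bit, it also contains a path. The path has one initial vertex, and one further vertex for each input gate that reads the bit and for each output gate that targets it. Each further vertex is joined to its gate. All degrees are at most three.

The map $\Ext$ gives every vertex on a path the value of its register bit. It gives every gate the value it takes when its rule is evaluated on the register contents. Neither the graph nor $\Ext$ depends on a schedule.

Given a schedule, orient the edges as follows.
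\begin{itemize}
\item Internal wires keep their direction, and input gates receive their edge from the path.
\item If a register is filled with coins, then the initial vertex of each of its paths is a coin, and the path is oriented away from it.
\item If a register is filled by a rule, then the output gates of that rule point to the paths, and each path is oriented away from the vertex so reached.
\item The output gates of every unused rule receive their edge from the path, and they ignore this second parent.
\end{itemize}
Every path vertex that is not a coin has one parent and copies it. Every gate has at most two parents.

To get a topological order, go through the registers in the order of the schedule. For each, list the gates of the rule that fills it, if there is one, and then its paths. List the gates of the unused rules last. By induction along this order, every vertex takes the value that $\Ext$ assigns to it. \qed

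\section{Proof of Lemma~\ref{lem:system}}\label{app:system}
We first generate a dense system $Mw\equiv y\pmod q$ with $M\in\Z_q^{(\nu+1)\times N}$, where $N=(\nu+3)\kappa$.

In $\Yes$, choose $M$ and $w\in\{0,1\}^N$ uniformly and put $y=Mw$. The difference of two distinct binary vectors has an entry $\pm1$, so $w\mapsto Mw$ is a universal hash function. By the leftover hash lemma \cite{HILL99}, the matrix $[M\,|\,y]$ is within distance $\frac12\sqrt{q^{\nu+1}/2^N}\le2^{-\kappa}$ of uniform.

In $\No$, let the first $\nu$ rows of $[M\,|\,y]$ form a uniform matrix $U$. Let the last row be $\sigma^\top U+e^\top+(0,\dots,0,R^2)$, where $\sigma\sim\chi^\nu$ and $e\sim\chi^{N+1}$. By Assumption~\ref{as:lwe}, this matrix is $\approx_\kappa$ uniform. The vector $\rho=(-\sigma,1)$ satisfies
\begin{equation}\label{eq:dual}
\rho^\top M\equiv(e_1,\dots,e_N),\qquad \rho^\top y\equiv R^2+e_{N+1}\pmod q .
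\end{equation}

Both generators now apply the same deterministic transformation to $(M,y)$, so item 3 follows. The transformation writes out addition with carries. Let $M^{(k)}_{gi}$ and $y^{(k)}_g$ be the $k$th binary digits of $M_{gi}$ and $y_g$. The unknowns are $w_1,\dots,w_N$, followed by the unknowns $p_{g,k,i}$ that occur below. For each row $g$, the equations are
\begin{align*}
-p_{g,0,0}&=0,\\
p_{g,k,i-1}+M^{(k)}_{gi}w_i-p_{g,k,i}&=0&&(0\le k<\kappa,\ 1\le i\le N),\\
p_{g,k,N}-2p_{g,k+1,0}&=y^{(k)}_g&&(0\le k<\kappa).
\end{align*}
This is the system $Az=c$, and we set $B=2N$. The rows have $\ell_1$-norm at most $3$, and each equation has a solution with values in $\{0,1\}$.

For item 1, take the binary solution $w$. Let $p_{g,k,0}$ be the carry into digit $k$ when $\sum_iM_{gi}w_i$ is added in binary, and let $p_{g,k,i}$ be the running total in that digit. By induction, carries are at most $N$ and totals are at most $2N$. The equations hold because $Mw\equiv y\pmod q$.

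For item 2, multiply the equations for digit $k$ of row $g$ by $2^k$, and add them all to the first equation. The sum telescopes to
\[\sum_iM_{gi}w_i-q\,p_{g,\kappa,0}=y_g .\]
So there is an explicit integer matrix $\Gamma$ with $\Gamma A\equiv[M\,|\,0]$ and $\Gamma c\equiv y\pmod q$. By \eqref{eq:dual},
\[\rho^\top\Gamma(Ax+\delta c)\equiv\delta R^2+\Big(\sum_{i\le N}e_ix_i+\delta e_{N+1}\Big)\pmod q .\]
For $x\in[-2R,2R]^V$, $|\delta|\le\nu$ and large $\kappa$, the term in parentheses has absolute value at most $2RN\nu+\nu^2<R^2/2$. The whole right-hand side then has absolute value less than $(\nu+1)R^2<q/2$. Let $\Dec(t)$ reduce $\rho^\top\Gamma t$ modulo $q$ to its representative of least absolute value, divide by $R^2$, and round to the nearest integer. On $t=Ax+\delta c$ it returns $\delta$. \qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
Let $(\sigma,e)\in[-10R,10R]^d$ be a nonzero kernel vector. Then $\sigma\ne0$, because $10R<q$, and every entry of $P\sigma$ is congruent to an element of $[-10R,10R]$.

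Fix $\sigma\neq0$, and let $g\le10R$ be the largest power of two that divides all its entries. The entries of $P\sigma$ are independent and uniform on the multiples of $g$ in $\Z_q$. Each is congruent to an element of $[-10R,10R]$ with probability at most
\[\Big(\frac{20R}{g}+1\Big)\frac gq\le\frac{30R}{q}=\frac{30}{R^3}.\]
There are at most $(21R)^\nu$ choices of $\sigma$. The probability that a nonzero kernel vector exists in $[-10R,10R]^d$ is therefore at most $(630/R^2)^\nu\le2^{-\kappa}$ for large $\kappa$. \qed

\end{document}
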